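\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}

\title{The Morse--Sard theorem for DC mappings and generic exactness of penalty functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that DC mappings from $\R^n$ to $\R^m$ satisfy the Morse--Sard theorem with the same exponents as $C^2$ mappings. For $r<\min\{m,n\}$, the points at which some generalised Jacobian has rank at most $r$ are mapped to a set of zero Hausdorff measure of dimension $(n+r)/2$. We then consider DC optimization problems with a coercive objective function, $n$ variables, $1\le m\le n$ equality constraints and finitely many inequality constraints. We find all moduli of the constraint violation that give a globally exact penalty function for every such problem and almost every feasible right-hand side. The $\ell_1$ penalty function has this property if and only if $n\le m+1$. The largest admissible power of the violation is $2/3$ if $n=m+2$, and $2/n$ if $m=1$ and $n\ge3$. In all remaining dimensions no modulus has this property. As an application, we determine the dimensions in which global optimality conditions in terms of global codifferentials hold for almost all right-hand sides without a constraint qualification.
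\end{abstract}

\section{Introduction}

Exact penalization is a standard way of handling constraints in DC optimization, that is, in the minimization of differences of convex functions \cite{LeThi}. Dolgopolik \cite{Dolgopolik} used it to extend global optimality conditions in terms of global codifferentials to problems with DC equality constraints. His result assumes a local error bound at every globally optimal solution. Such an assumption is hard to check, since the solutions are unknown, and it is natural to ask whether it holds at least for typical problems.

For inequality constraints alone, Clarke \cite{Clarke} showed that calmness, which is equivalent to exactness \cite{Burke}, holds for almost all right-hand sides. His argument uses the monotonicity of the optimal value function and does not apply to equalities. Genericity results that cover equalities rely on Sard's theorem, and require either a degree of smoothness that grows with the dimension (cf.~\cite{Spingarn}) or a semialgebraic structure \cite{DIL}.

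For DC mappings Sard's theorem has been studied in one and two variables. Landis \cite{Landis} stated that the critical values of a DC function on the plane form a null set. Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ} gave a complete proof and extended it to mappings defined on the plane, and Pavlica \cite{Pavlica} treated DC curves. In higher dimensions the $C^2$ theory \cite[Sect.~3.4]{Federer} has been extended to $C^{1,1}$ mappings \cite{Bates,Moreira} and to Sobolev mappings with second derivatives in the Lorentz space $L^{n/2,1}$ \cite{HKK}. These results do not cover DC mappings, whose second derivatives are only measures.

Our first goal is to prove the Morse--Sard theorem for DC mappings in all finite dimensions. We obtain both Federer's form of the theorem, on the Hausdorff measure of critical values, and Dubovitskii's form, on the critical points of almost every level set. The exponents are those of $C^2$ mappings, although we call a point critical as soon as one matrix built from subgradients of the convex components is degenerate.

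Our second goal is to settle the question of generic exactness for problems with a coercive objective function, $n$ variables and $1\le m\le n$ equalities. If $n\le m+1$, the Morse--Sard theorem shows that the $\ell_1$ penalty function is exact for almost every feasible right-hand side. Beyond this range the critical values may have positive measure. Nevertheless, if $m=1$ or $n=m+2$, a penalty term with the exponent $2/(n-m+1)$ is still exact almost everywhere, and this exponent is optimal. If $m\ge2$ and $n\ge m+3$, then every prescribed modulus of the constraint violation fails on a set of positive measure for some problem with $C^2$ data. To the best of our knowledge, this classification is new even for $C^2$ problems.

The Morse--Sard theorem is proved in Section~\ref{Sect_Sard}. Section~\ref{Sect_One} treats one equality constraint by counting the basins of the objective function. The classification, the counterexamples and the application to global optimality conditions are given in Section~\ref{Sect_Exact}. In Section~\ref{Sect_Linear} we show how the answer changes when linear terms are perturbed as well.

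Throughout the paper $|\cdot|$ is the Euclidean norm, $B(x,\rho)$ is a closed ball, $\mathcal H^s$ is the $s$-dimensional Hausdorff measure, and $\partial_C$ is the Clarke subdifferential. The words ``null'' and ``almost every'' (a.e.) refer to the Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line. We freely use the facts that $C^2$ functions, and products and compositions of DC mappings, are DC \cite{Hartman}.

\section{Critical values of DC mappings}
\label{Sect_Sard}

Let $F=(f_1,\ldots,f_m)\colon\R^n\to\R^m$, where $f_j=g_j-h_j$ and the functions $g_j,h_j\colon\R^n\to\R$ are convex. Denote by $\mathcal JF(x)$ the set of all $m\times n$ matrices whose $j$-th row belongs to $\partial g_j(x)-\partial h_j(x)$ for every $j$. In the notation of \cite{Dolgopolik}, this row is $v+w$ with $(0,v)\in\underline df_j(x)$ and $(0,w)\in\overline df_j(x)$. The set $\mathcal JF(x)$ depends on the DC decomposition and always contains the Clarke generalised Jacobian. Introduce the closed sets
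$$
  Z_r=\{x\in\R^n \mid \rank A\le r \text{ for some } A\in\mathcal JF(x)\}.
$$

We study these sets with the use of Minty's parametrization of a subdifferential (see \cite[Chap.~12]{RW}). Put $\phi=\sum_j(g_j+h_j)$ and let $P$ be its proximal mapping, so that $x=P(z)$ iff $z-x\in\partial\phi(x)$. The mapping $P$ is $1$-Lipschitz and is the gradient of a convex function. Define
$$
  \Delta(z,z')=\langle z'-z,P(z')-P(z)\rangle\le|z'-z|^2 .
$$

\begin{proposition} \label{Prp_Minty}
Let $p_j\in\partial g_j(x)$ and $p_j'\in\partial h_j(x)$, let $A$ be the matrix with the rows $p_j-p_j'$, and let $z=x+\sum_j(p_j+p_j')$. Then $P(z)=x$, and for any $z'\in\R^n$ the point $x'=P(z')$ satisfies
$$
  |x'-x|^2+|F(x')-F(x)-A(x'-x)|\le\Delta(z,z').
$$
\end{proposition}

\begin{proof}
Since $z-x\in\partial\phi(x)$, one has $P(z)=x$. The numbers $g_j(x')-g_j(x)-\langle p_j,x'-x\rangle$ and $h_j(x')-h_j(x)-\langle p_j',x'-x\rangle$ are nonnegative, and their difference is the $j$-th coordinate of $F(x')-F(x)-A(x'-x)$. Hence the norm of this vector does not exceed the sum of all these numbers. As $z'-x'\in\partial\phi(x')$, this sum satisfies
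$$
  \phi(x')-\phi(x)-\langle z-x,x'-x\rangle\le\langle (z'-x')-(z-x),x'-x\rangle=\Delta(z,z')-|x'-x|^2,
$$
which gives the result.
\end{proof}

Thus, on the images of small balls under $P$, the mapping $F$ is as close to an affine mapping as if it were of class $C^{1,1}$. To pass from finite to zero Hausdorff measure we need a further gain. Where $P$ degenerates, the gain comes from replacing balls by long cylinders.

\begin{theorem} \label{Thrm_Sard}
Let $F\colon\R^n\to\R^m$ be a DC mapping with any DC decomposition, and let $r$ be an integer, $0\le r<\min\{m,n\}$. Then:
\begin{enumerate}
\item $\mathcal H^{(n+r)/2}(F(Z_r))=0$;
\item if $n+r>2m$, then $\mathcal H^{n+r-2m}(Z_r\cap F^{-1}(y))=0$ for a.e. $y\in\R^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $(\mu,q)=(0,(n+r)/2)$ for the first statement and $(\mu,q)=(n+r-2m,m)$ for the second one. In both cases $q>r$ and $\mu+2q=n+r$. For $E\subset\R^n$ let $\nu(E)$ be the infimum of $\sum_i\delta_i^\mu\eta_i^q$ over all finite or countable coverings of $\{(x,F(x))\mid x\in E\}$ by sets $B(a_i,\delta_i)\times B(b_i,\eta_i)$ with positive radii. The set function $\nu$ is monotone and countably subadditive.

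It suffices to prove that $\nu(Z_r)=0$. For the first statement this is clear. For the second one, take coverings with sums less than $2^{-k}$, and let $\sigma_k(y)$ be the sum of $\delta_i^\mu$ over those $i$ for which $y\in B(b_i,\eta_i)$. Then $\int\sigma_k\le C2^{-k}$, so $\sigma_k\to0$ a.e. The balls $B(a_i,\delta_i)$ entering $\sigma_k(y)$ cover $Z_r\cap F^{-1}(y)$, and the statement follows.

Fix $R>0$. Let $\Lambda$ be the compact set of all points $z$ from Proposition~\ref{Prp_Minty} with $|x|\le R$ and $\rank A\le r$. Then $P(\Lambda)=Z_r\cap B(0,R)$, and the corresponding matrices $A$ are uniformly bounded.

Suppose that $E\subset\Lambda$ is nonempty, $0<\rho\le1$, and $\Delta\le\rho^2$ on $E\times E$. By Proposition~\ref{Prp_Minty}, the set $P(E)$ lies in a ball of radius $\rho$, and $F(P(E))$ lies within distance $\rho^2$ of an $r$-dimensional disc of radius $C\rho$. So $F(P(E))$ is covered by $C\rho^{-r}$ balls of radius $2\rho^2$, and
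\begin{equation} \label{CellEstimate}
  \nu(P(E))\le C\rho^{\mu-r+2q}=C\rho^n .
\end{equation}
In particular, $\nu(P(E))=0$ for every null set $E\subset\Lambda$. We claim that
\begin{equation} \label{SmallDensity}
  \nu\big(P(\Lambda\cap B(z_0,\rho))\big)=o(\rho^n) \quad \text{as } \rho\to0, \quad \text{for a.e. } z_0\in\Lambda .
\end{equation}

\emph{Case 1: $P$ is differentiable at $z_0$, and $M=DP(z_0)$ is singular.} The matrix $M$ is symmetric and $\|M\|\le1$. Choose a unit vector $e\in\ker M$ and $\varepsilon\in(0,1)$. For small $\rho$ one has $|P(z)-P(z_0)-M(z-z_0)|\le\varepsilon^2\rho$ on $B(z_0,\rho)$. Split this ball into $C\varepsilon^{1-n}$ parts whose projections onto $e^\perp$ have diameter at most $\varepsilon\rho$. For $z,z'$ in the same part,
$$
  \Delta(z,z')\le\langle z'-z,M(z'-z)\rangle+4\varepsilon^2\rho^2\le5\varepsilon^2\rho^2 .
$$
By \eqref{CellEstimate}, the left-hand side of \eqref{SmallDensity} is at most $C\varepsilon^{1-n}(\varepsilon\rho)^n=C\varepsilon\rho^n$, as required.

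\emph{Case 2: $x_0=P(z_0)$ is a density point of $Z_r$, and all $g_j,h_j$ are twice differentiable at $x_0$ in the sense of Alexandrov.} Then (see \cite[Thrm.~13.51]{RW}) there are a matrix $A$ and a symmetric bilinear mapping $H$ such that
$$
  F(x_0+v)=F(x_0)+Av+\tfrac12H(v,v)+o(|v|^2),
$$
and every element of $\mathcal JF(x_0+v)$ equals $A+H(v,\cdot)+o(|v|)$. In particular, $\rank A\le r$. Since $P(B(z_0,\rho))\subset B(x_0,\rho)$, it suffices to show that $\nu(B(x_0,\rho))=o(\rho^n)$. If $\rank A<r$, the covering used for \eqref{CellEstimate}, with a disc of dimension $r-1$, gives the bound $O(\rho^{n+1})$.

Let $\rank A=r$, and let $Aw_1,\ldots,Aw_r$ be a basis of the range of $A$. Fix $v\in\R^n$ and $w\in\ker A$. As $x_0$ is a density point, there exist $t_k\downarrow0$ and $v_k\to v$ with $x_0+t_kv_k\in Z_r$. This gives matrices $A_k=A+t_kH(v,\cdot)+o(t_k)$ of rank at most $r$. The vectors $A_kw_1,\ldots,A_kw_r,A_kw/t_k$ are linearly dependent. Passing to the limit, one sees that $H(v,w)$ belongs to the range of $A$.

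Let $\pi$ be the orthogonal projection onto the orthogonal complement of this range. By what we have just proved and the symmetry of $H$, one has $\frac12\pi H(v,v)=Q(Av)$ for some quadratic mapping $Q$ defined on the range of $A$. For $|v|\le\rho$ the vector $Y=F(x_0+v)-F(x_0)$ therefore satisfies
$$
  Y-\pi Y=Av+O(\rho^2), \qquad \pi Y=Q(Y-\pi Y)+o(\rho^2).
$$
Thus, for any $\varepsilon>0$ and all small $\rho$, the set $F(B(x_0,\rho))-F(x_0)$ lies within distance $\varepsilon\rho^2$ of the graph of $Q$ over an $r$-dimensional disc of radius $C\rho$. It is covered by $C(\varepsilon\rho)^{-r}$ balls of radius $2\varepsilon\rho^2$. Hence $\nu(B(x_0,\rho))\le C\varepsilon^{q-r}\rho^n$, as required.

The points of $Z_r$ that do not have the properties required in Case~2 lie in a Borel null set $N$. By Rademacher's theorem and the area formula, $DP$ exists and is singular a.e. on $P^{-1}(N)$. So the two cases cover almost all of $\Lambda$, and \eqref{SmallDensity} is proved.

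Given $\varepsilon>0$, Vitali's theorem now provides disjoint balls $B_i$, with centres in $\Lambda$ and radii $\rho_i\le1$, that cover $\Lambda$ up to a null set and satisfy $\nu(P(\Lambda\cap B_i))\le\varepsilon\rho_i^n$. The null set contributes nothing, so $\nu(P(\Lambda))\le C\varepsilon$. Letting $\varepsilon\to0$ and then $R\to\infty$ completes the proof.
\end{proof}

Recall the following classical fact (see \cite{Ioffe} or \cite[Thrm.~9.43]{RW}). If $F$ is locally Lipschitz, $F(x_*)=y$, and
\begin{equation} \label{Regularity}
  0\notin\partial_C\langle u,F(\cdot)\rangle(x_*) \quad \forall u\in\R^m\setminus\{0\},
\end{equation}
then $F$ has a \emph{local error bound} at $x_*$, that is, $\dist(x,F^{-1}(y))\le C|F(x)-y|$ for all $x$ near $x_*$.

\begin{corollary} \label{Crl_Sard}
Let $F\colon\R^n\to\R^m$ be DC and $m\le n\le m+1$. Then for a.e. $y\in\R^m$ and every $x\in F^{-1}(y)$, all matrices in $\mathcal JF(x)$ have rank $m$, and $F$ has a local error bound at $x$.
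\end{corollary}

\begin{proof}
Apply Theorem~\ref{Thrm_Sard} with $r=m-1$, for which $(n+r)/2\le m$. Condition \eqref{Regularity} follows from the inclusion $\partial_C\langle u,F(\cdot)\rangle(x)\subset\{A^Tu\mid A\in\mathcal JF(x)\}$.
\end{proof}

\begin{remark}
(i)~The exponent $(n+r)/2$ cannot in general be lowered even for $C^2$ mappings \cite[3.4.4]{Federer}.

\noindent(ii)~Set functions such as $\nu$ are used in \cite{HKK}. The separate treatment of null sets and density points is familiar from the $C^{1,1}$ theory \cite{Bates,Moreira}. Here it is carried out in the variable $z$, which allows Case~1 to absorb the singular part of the second derivative.
\end{remark}

\section{Problems with one equality constraint}
\label{Sect_One}

When there is only one constraint, we can replace Sard's theorem by the intermediate value theorem. In this section $W\subset\R^d$ is a closed ball and $f$ is a DC function on an open convex neighbourhood of $W$.

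For an integer $k\ge0$, a \emph{$k$-basin} is a pair $(s,\Omega)$ such that $s\in2^{-k}\mathbb Z$, $s\le\max_Wf$, the set $\Omega$ is a connected component of $\{w\in W\mid f(w)<s\}$, and the \emph{depth} $s-\inf_\Omega f$ is at least $2^{-k}$. Let $N_k$ be the number of $k$-basins. For Sobolev functions, power bounds on the number of deep basins are known from the theory of persistence barcodes \cite{Coarse}. We need DC functions, and we need summability at the critical exponent.

\begin{proposition} \label{Prp_Basins}
If $d\ge3$, then $\sum_{k\ge0}2^{-kd/2}N_k<\infty$.
\end{proposition}

\begin{proof}
Write $f=g-h$ on $W$, where $g$ and $h$ are convex and Lipschitz on $\R^d$. Following the regularization of \cite{HU}, put
$$
  \psi(z)=\min_{w\in W}\Big(g(w)+\tfrac12|w-z|^2\Big)-\min_{w\in\R^d}\Big(h(w)+\tfrac12|w-z|^2\Big),
$$
and let $P_g(z)$ and $P_h(z)$ be the two minimizers. The gradient $\nabla\psi=P_h-P_g$ is $2$-Lipschitz. Testing the second minimum with $P_g(z)$ shows that $\psi\ge f\circ P_g$. The first minimum grows quadratically and the second one is at most $h(z)$. So $\psi$ is coercive, and the set $D=\{\psi\le\max_Wf\}$ is compact.

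Let $(s,\Omega)$ be a $k$-basin with depth in $[\delta,2\delta)$, where $\delta=2^{-j}$, $j\in\mathbb Z$, $j\le k$. The set $\Omega$ is open in $W$, and $f=s$ on $\overline\Omega\setminus\Omega$. Hence $f$ attains its minimum over $\Omega$ at a point $\bar w$, which is a local minimizer of $f$ on $W$. For $p\in\partial h(\bar w)$ one gets $g(w)-g(\bar w)\ge\langle p,w-\bar w\rangle$ for $w\in W$ near $\bar w$, and by convexity for all $w\in W$. Thus the point $\bar z=\bar w+p$ satisfies
$$
  P_g(\bar z)=P_h(\bar z)=\bar w, \qquad \psi(\bar z)=f(\bar w), \qquad \nabla\psi(\bar z)=0.
$$
Let $\widetilde\Omega\subset D$ be the component of $\{\psi<s\}$ containing $\bar z$. By connectedness $P_g(\widetilde\Omega)\subset\Omega$. Consequently, $s-2\delta<\psi<s$ on $\widetilde\Omega$, and different basins with the same $s$ give disjoint sets $\widetilde\Omega$. It follows that, for fixed $k$ and $j$, each point belongs to at most $2^{k-j+1}$ of these sets.

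On $B(\bar z,\sqrt\delta/4)$ one has $|\nabla\psi|\le\sqrt\delta/2$ and $\psi\le s-15\delta/16$. Start from a point of this ball and move along the first coordinate direction until $\psi=s$ or $|\nabla\psi|=\sqrt\delta$. Up to that moment the path stays in $\widetilde\Omega$. The integral of $|\nabla\psi|$ along it is at least $\delta/8$. Indeed, in the first case $\psi$ has increased by at least $15\delta/16$, and in the second case $|\nabla\psi|\ge\sqrt\delta/2$ on a final segment of length $\sqrt\delta/4$. Integrating over the starting points in the central $(d-1)$-dimensional disc orthogonal to this direction, one obtains
$$
  \int_{\widetilde\Omega\cap\{|\nabla\psi|\le\sqrt\delta\}}|\nabla\psi|\ge c\,\delta^{(d+1)/2}.
$$

Let $N_{k,j}$ be the number of $k$-basins with depth in $[2^{-j},2^{1-j})$, and let $I_j$ be the integral of $|\nabla\psi|$ over $D\cap\{|\nabla\psi|\le2^{-j/2}\}$. Summing the last inequality over these basins gives $c\,2^{-j(d+1)/2}N_{k,j}\le2^{k-j+1}I_j$, that is,
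$$
  2^{-kd/2}N_{k,j}\le C\,2^{-(k-j)(d/2-1)}\,2^{j/2}I_j .
$$
Since $d>2$, the sum over $k\ge j$ is at most $C2^{j/2}I_j$. Finally, for any $a>0$ the sum of $2^{j/2}a$ over all $j$ with $a\le2^{-j/2}$ is less than $4$. So $\sum_j2^{j/2}I_j$ is at most four times the volume of $D$.
\end{proof}

\begin{theorem} \label{Thrm_One}
Let $d\ge3$, let $G\colon W\to\R$ be any continuous function, and put $V(t)=\min\{f(w)\mid w\in W,\ G(w)=t\}$. Then for a.e. $t\in G(W)$ there exists $\lambda\ge0$ such that
$$
  f(w)+\lambda|G(w)-t|^{2/d}\ge V(t) \quad \forall w\in W .
$$
\end{theorem}

\begin{proof}
For each $k$-basin $(s,\Omega)$ the set $G(\Omega)$ is an interval. Let $Y_k$ be the set of endpoints of these intervals; it has at most $2N_k$ elements. By Proposition~\ref{Prp_Basins} and the Borel--Cantelli lemma, for a.e. $t$ there exists $k_0$ such that $\dist(t,Y_k)\ge2^{-kd/2}$ for all $k\ge k_0$.

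Fix such $t\in G(W)$ and any $w\in W$ with $\tau=V(t)-f(w)>0$. Let $k\ge k_0$ be the least integer with $2^{1-k}\le\tau$, and choose $s\in2^{-k}\mathbb Z$ with $V(t)-2^{-k}<s\le V(t)$. The component $\Omega$ of $\{f<s\}$ in $W$ that contains $w$ defines a $k$-basin. The interval $G(\Omega)$ contains $G(w)$, but it does not contain $t$, because $f<V(t)$ on $\Omega$. Therefore $|G(w)-t|\ge\dist(t,Y_k)$, and
$$
  |G(w)-t|^{2/d}\ge2^{-k}\ge\min\{2^{-k_0},\tau/4\}.
$$
One can take $\lambda=\max\{4,\,2^{k_0}(\max_Wf-\min_Wf)\}$.
\end{proof}

\section{Exact penalty functions and optimality conditions}
\label{Sect_Exact}

Let $1\le m\le n$, $l\ge0$, $J=\{1,\ldots,m\}$ and $I=\{m+1,\ldots,m+l\}$. For $y=(y_J,y_I)\in\R^{m+l}$ consider the problem
$$
  \min_{x\in\R^n}f_0(x) \quad \text{s.t.} \quad f_j(x)=y_j,\ j\in J, \quad f_i(x)\le y_i,\ i\in I. \eqno{(\mathcal P_y)}
$$
We suppose that all functions are DC and that $f_0$ is coercive, i.e. $f_0(x)\to+\infty$ as $|x|\to\infty$. Put $F=(f_1,\ldots,f_m)$, let $V(y)$ be the optimal value, and call $y$ \emph{feasible} if $V(y)<+\infty$. The constraint violation is
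$$
  \varphi_y(x)=\sum_{j\in J}|f_j(x)-y_j|+\sum_{i\in I}\max\{0,f_i(x)-y_i\}.
$$

A \emph{modulus} is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ such that $\omega(0)=\omega(0+)=0$ and $\omega(s)>0$ for $s>0$. The penalty function $f_0+\lambda\omega(\varphi_y)$ is \emph{exact} if, for all large $\lambda$, its global minimizers are precisely the globally optimal solutions of $(\mathcal P_y)$. For feasible $y$ this is equivalent to the existence of $\lambda\ge0$ such that
\begin{equation} \label{Calm}
  f_0(x)+\lambda\omega(\varphi_y(x))\ge V(y) \quad \forall x\in\R^n,
\end{equation}
since increasing $\lambda$ makes this inequality strict at infeasible points. The choice $\omega(s)=s$ gives the $\ell_1$ penalty function.

We say that $\omega$ is \emph{generically exact in dimensions $(n,m)$} if, for every $l$ and all functions $f_0,\ldots,f_{m+l}$ as above, the penalty function is exact for a.e. feasible $y$.

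\begin{theorem} \label{Thrm_Class}
Let $1\le m\le n$, and let $\omega$ be a modulus.
\begin{enumerate}
\item If $m=1$ or $n\le m+2$, then $\omega$ is generically exact in dimensions $(n,m)$ if and only if
\begin{equation} \label{Exponent}
  \liminf_{s\to0+}\frac{\omega(s)}{s^\alpha}>0, \qquad \text{where } \alpha=\min\Big\{1,\frac{2}{n-m+1}\Big\}.
\end{equation}
\item If $m\ge2$ and $n\ge m+3$, then $\omega$ is not generically exact in dimensions $(n,m)$.
\end{enumerate}
Whenever $\omega$ is not generically exact, there is a problem, depending on $\omega$, with $l=0$ and $C^2$ data, for which every $y\in[0,1]^m$ is feasible and exactness fails for a.e. such $y$.
\end{theorem}

\begin{proof}
Here we prove the sufficiency of \eqref{Exponent}. The negative statements are proved in Examples~\ref{Ex_Linear}--\ref{Ex_None} below.

\emph{Step 1: equality constraints only.} Let $l=0$. We show that for a.e. feasible $y$ there exists $\lambda$ such that
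\begin{equation} \label{CalmEq}
  f_0(x)+\lambda|F(x)-y|^\alpha\ge V(y)
\end{equation}
for all $x$. It suffices to prove this in a neighbourhood of each globally optimal solution $x_*$, with $\lambda$ depending on $x_*$. Indeed, finitely many such open neighbourhoods cover the solution set, and $|F-y|$ is bounded away from zero on the rest of the compact set $\{f_0\le V(y)\}$.

If $F$ has a local error bound at $x_*$, then \eqref{CalmEq} holds near $x_*$, because $f_0$ is locally Lipschitz and $\alpha\le1$. Thus Corollary~\ref{Crl_Sard} settles the case $n\le m+1$. If $m=1$ and $n\ge3$, apply Theorem~\ref{Thrm_One} to the balls $B(0,N)$, $N\in\mathbb N$.

It remains to consider $n=m+2$ and $m\ge2$, where $\alpha=2/3$. Let $\phi$ be as in Section~\ref{Sect_Sard}. We treat separately the solutions at which $\phi$ is not differentiable and those at which it is.

By \cite{Zajicek}, the points where a convex function on $\R^n$ is not differentiable are covered by countably many sets, each of which is, in suitable linear coordinates, the graph of a DC function $\theta\colon\R^{n-1}\to\R$. For each such graph fix a DC decomposition of the mapping $\widetilde F(w,t)=F(w,\theta(w)+t)$. Apply Corollary~\ref{Crl_Sard} to $\widetilde F(\cdot,0)\colon\R^{m+1}\to\R^m$, with the restricted decomposition. Deleting the last column of a matrix in $\mathcal J\widetilde F(w,0)$ gives a matrix in $\mathcal J(\widetilde F(\cdot,0))(w)$. So, for a.e. $y$, all matrices in $\mathcal J\widetilde F(w,0)$ have rank $m$ whenever $\widetilde F(w,0)=y$, and $\widetilde F$ has a local error bound at these points. The change of variables is locally bi-Lipschitz. Hence, for a.e. $y$, the mapping $F$ has a local error bound at every point of $F^{-1}(y)$ where $\phi$ is not differentiable.

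By Theorem~\ref{Thrm_Sard} with $r=m-2$, the set $F(Z_{m-2})$ is null. So it remains to treat solutions in the set $X$ of points outside $Z_{m-2}$ at which $\phi$ is differentiable. At a point of $X$ all subdifferentials $\partial g_j,\partial h_j$ are singletons, and $F$ is strictly differentiable with a derivative of rank at least $m-1$. After relabelling the constraints and the variables, the mapping
$$
  \Psi(x)=(f_1(x),\ldots,f_{m-1}(x),x_m,x_{m+1},x_{m+2})
$$
is a bi-Lipschitz homeomorphism near this point. The inverse of a bi-Lipschitz DC homeomorphism between open subsets of $\R^n$ is locally DC \cite{VZ}. Thus $X$ is covered by the interiors of countably many sets $\Psi^{-1}(U\times W)$, chosen independently of $y$. Here $U\subset\R^{m-1}$ and $W\subset\R^3$ are closed balls, and $f=f_0\circ\Psi^{-1}$ and $G=f_m\circ\Psi^{-1}$ are DC and Lipschitz on an open convex neighbourhood of $U\times W$.

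Fix one of these sets and put $V_W(u,t)=\min\{f(u,w)\mid w\in W,\ G(u,w)=t\}$. By Theorem~\ref{Thrm_One}, for every $u\in U$ and a.e. $t$ with $V_W(u,t)<\infty$ there exists $\lambda\in\mathbb N$ such that
\begin{equation} \label{Slice}
  \min_{w\in W}\big(f(u,w)+\lambda|G(u,w)-t|^{2/3}\big)\ge V_W(u,t).
\end{equation}
Both sides are lower semicontinuous in $(u,t)$. So the exceptional set of pairs $y=(u,t)$ is Borel, and it is null by Fubini's theorem. Let $y$ be nonexceptional and let $x_*$ lie in the interior of $\Psi^{-1}(U\times W)$. Then $V_W(y)=V(y)$. For $x=\Psi^{-1}(u',w)$ near $x_*$, inequality \eqref{Slice} gives
$$
  f_0(x)\ge V(y)-C|u'-u|-\lambda\big(|G(u',w)-t|+C|u'-u|\big)^{2/3}.
$$
Since $F(x)=(u',G(u',w))$, this proves \eqref{CalmEq} near $x_*$.

\emph{Step 2: inequality constraints.} For $\kappa,\lambda\in\mathbb N$ put
\begin{gather*}
  f_{\kappa,y_I}=f_0+\kappa\sum_{i\in I}\max\{0,f_i-y_i\}, \qquad V_\kappa(y)=\min_{F(x)=y_J}f_{\kappa,y_I}(x),\\
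  V_{\kappa,\lambda}(y)=\min_{x\in\R^n}\big(f_{\kappa,y_I}(x)+\lambda|F(x)-y_J|^\alpha\big).
\end{gather*}
By coercivity $V$, $V_\kappa$ and $V_{\kappa,\lambda}$ are lower semicontinuous, so the exceptional sets below are Borel.

We first use Clarke's monotonicity argument \cite{Clarke}. Let $e\in\R^{m+l}$ have the coordinates $0$ on $J$ and $1$ on $I$. On every line parallel to $e$ the function $V$ is nonincreasing and bounded below, and it is differentiable at a.e. point of the line where it is finite. At such a point $y$ there exists $\kappa$ with $V(y+\sigma e)\ge V(y)-\kappa\sigma$ for all $\sigma\ge0$. A point $x$ with $F(x)=y_J$ is feasible for $(\mathcal P_{y+\sigma e})$ when $\sigma=\varphi_y(x)$, and therefore $V_\kappa(y)=V(y)$. By Fubini's theorem such $\kappa$ exists for a.e. feasible $y$.

For fixed $\kappa$ and $y_I$ the function $f_{\kappa,y_I}$ is DC and coercive. By Step~1 and Fubini's theorem, for a.e. feasible $y$ and every $\kappa$ there exists $\lambda$ with $V_{\kappa,\lambda}(y)=V_\kappa(y)$. Hence, for a.e. feasible $y$ and suitable $\kappa,\lambda$,
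$$
  f_0+\kappa\varphi_y+\lambda\varphi_y^\alpha\ge V(y) \quad \text{on } \R^n .
$$
Condition \eqref{Exponent} gives $\omega(s)\ge c\min\{s^\alpha,1\}$. So \eqref{Calm} follows from the last inequality where $\varphi_y\le1$, and from the boundedness below of $f_0$ where $\varphi_y>1$.
\end{proof}

We turn to the negative statements. In all examples $l=0$. Given a counterexample, one can add a variable $u$ and the term $u^2$ to the objective function, with or without a new constraint $u=y_{m+1}$. Fixing $u$ at its optimal value shows that \eqref{Calm} still fails. Thus a counterexample in dimensions $(n,m)$ gives one in dimensions $(n+1,m+1)$ and one in dimensions $(n+1,m)$. It therefore suffices to treat the pairs $(1,1)$, $(n,1)$ with $n\ge3$, and $(5,2)$.

\begin{example} \label{Ex_Linear}
Let $n=m=1$, $f_0(x)=x^2$, $F(x)=x$ and $y>0$. Substituting $x=y-s$ into \eqref{Calm} gives $\lambda\omega(s)\ge2ys-s^2$. So exactness fails if $\liminf_{s\to0+}\omega(s)/s=0$.
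\end{example}

The other two examples share a Cantor construction of the type introduced by Whitney \cite{Whitney} and Kaufman \cite{Kaufman}. Let $\varepsilon_k$, $k\ge0$, be a summable sequence with $(k+2)^{-2}\le\varepsilon_k\le1/2$. The only cube of generation $0$ is $[0,1]^n$. The \emph{children} of a cube of generation $k$ are obtained by splitting it into $2^n$ equal cubes and shrinking each of them about its centre by the factor $1-\varepsilon_k$. Cubes of generation $k$ have side $\ell_k\ge c2^{-k}$. Put $\gamma_k=\varepsilon_k\ell_k/8$, and let $K$ be the set of points that lie in a cube of every generation.

For a cube $Q$ of generation $k+1$ choose a smooth function $\chi_Q$, with values in $[0,1]$ and $C^2$ norm at most $C\gamma_k^{-2}$, that equals $1$ on $Q$ and vanishes at $\ell_\infty$ distance at least $\gamma_k$ from $Q$. Functions of the same generation have disjoint supports, and $\chi_Q$ is supported inside the parent of $Q$. For $Q$ of generation $k$ let $R_Q$ and $R_Q'$ be the cubes concentric with $Q$ of sides $2\gamma_k$ and $\gamma_k$. The cubes $R_Q$ are pairwise disjoint and do not meet $K$. All functions $\chi$ of generations greater than $k$ vanish on $R_Q$.

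Let $b>4$ be an integer with $b^m\le2^n$. Assign digits $a_Q\in\{0,\ldots,b-1\}^m$ so that every digit occurs among the children of each cube, and put
$$
  T_N=\sum_{k=1}^N\ \sum_{Q\text{ of generation }k}b^{-k}a_Q\chi_Q, \qquad T=\lim_{N\to\infty}T_N .
$$
The $k$-th inner sum has $C^2$ norm at most $C(4/b)^k(k+2)^4$. So $T\in C^2$, and the mappings $T_N$ are bounded in $C^2$. Digit expansions show that $T(K)=[0,1]^m$. On $R_Q$ the mapping $T$ equals a constant $c_Q$. For the cubes of generation $k$ these constants run over the whole grid $\Gamma_k=b^{-k}\mathbb Z^m\cap[0,1)^m$. At any point at most one of the functions $\chi_Q$ takes a value different from $0$ and $1$. Hence the range of $T_N$ lies in a finite union of segments, while $T_N([0,1]^n)\supset\Gamma_N$.

Finally, for $Q$ of generation $k$ choose a smooth function $\beta_Q$, with values in $[0,1]$ and $C^2$ norm at most $C\gamma_k^{-2}$, that is supported in $R_Q$ and equals $1$ on $R_Q'$. Put $\tau_k=\varepsilon_k^34^{-k}$ and
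$$
  f_0(x)=\max\{0,|x|^2-n\}^3-\sum_{k\ge0}\ \sum_{Q\text{ of generation }k}\tau_k\beta_Q(x).
$$
The $k$-th inner sum has $C^2$ norm at most $C\varepsilon_k$, so $f_0$ is a coercive $C^2$ function. It vanishes on $K$, is nonnegative outside $\bigcup R_Q$, and equals $-\tau_k$ on the cubes $R_Q'$ of generation $k$.

\begin{example} \label{Ex_One}
Let $m=1$, $n\ge3$ and $\liminf_{s\to0+}\omega(s)/s^{2/n}=0$. Since $\omega$ is monotone, there exist $k_1<k_2<\ldots$ with $4^{k_i}\omega(2^{-nk_i})\le16^{-i}$. Put $\varepsilon_{k_i}=\max\{2^{-i},(k_i+2)^{-2}\}$, and $\varepsilon_k=(k+2)^{-2}$ for all other $k$. Take $b=2^n$ and $F=T$.

If $y\in[0,1]$ is not one of the countably many numbers $c_Q$, then $V(y)=0$. For every $k$ there is a cube $Q$ of generation $k$ with $|c_Q-y|\le2^{-nk}$. On $R_Q'$ inequality \eqref{Calm} gives $\lambda\omega(2^{-nk})\ge\varepsilon_k^34^{-k}$. Taking $k=k_i$ one gets $\lambda\ge2^i$ for all $i$, which is impossible.
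\end{example}

\begin{example} \label{Ex_None}
Let $m=2$, $n=5$, and let $\omega$ be any modulus. Take $b=5$ and $\varepsilon_k=(k+2)^{-2}$. Choose $N(k)\in\mathbb N$ with $\omega(2\cdot5^{-N(k)})\le\tau_k/(k+1)$. Let $S_Q$ be the translation and dilation that maps $R_Q'$ onto $[0,1]^5$, and put
$$
  F=T+\sum_{k\ge0}\ \sum_{Q\text{ of generation }k}5^{-k}\,T_{N(k)}\circ S_Q .
$$
The new terms are supported in the cubes $R_Q'$, and the $k$-th inner sum has $C^2$ norm at most $C(4/5)^k(k+2)^4$. So $F\in C^2$ and $F(K)=[0,1]^2$.

The set $F(\bigcup R_Q)$ lies in a countable union of segments. Hence $V(y)=0$ for a.e. $y\in[0,1]^2$. On the other hand, on the cubes $R_Q'$ of generation $k$ the mapping $F$ takes every value in $\Gamma_{k+N(k)}$. So for every $y\in[0,1]^2$ there exists $x$ with $f_0(x)=-\tau_k$ and $\varphi_y(x)\le2\cdot5^{-N(k)}$. For a.e. such $y$, inequality \eqref{Calm} would give $\lambda\ge k+1$ for all $k$. This completes the proof of Theorem~\ref{Thrm_Class}.
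\end{example}

Let us apply the theorem to global optimality conditions. Let $[\underline d\Phi_\lambda,\overline d\Phi_\lambda]$ be a global codifferential of the DC function $\Phi_\lambda=f_0+\lambda\varphi_y$, which is bounded below. By \cite[Thrm.~1]{Dolgopolik}, a point $x_*$ is a global minimizer of $\Phi_\lambda$ if and only if
\begin{equation} \label{Test}
  a(z)\ge0 \quad \forall z\in\overline d\Phi_\lambda(x_*),
\end{equation}
where $(a(z),v(z))$ is the point of least norm in $\underline d\Phi_\lambda(x_*)+z\subset\R\times\R^n$. Theorem~\ref{Thrm_Class} with $\omega(s)=s$ therefore gives the following result.

\begin{corollary}
If $m\le n\le m+1$, then for a.e. $y$ a feasible point $x_*$ of $(\mathcal P_y)$ is globally optimal if and only if it satisfies \eqref{Test} for some $\lambda\ge0$. If $n\ge m+2$, there is a problem with $C^2$ data such that, for a.e. $y\in[0,1]^m$, globally optimal solutions exist but none of them satisfies \eqref{Test} for any $\lambda$.
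\end{corollary}

\section{Linear perturbations}
\label{Sect_Linear}

One can try to restore the exactness of the $\ell_1$ penalty function by perturbing more data. We use the following theorem of Fu, Pokorn\'y and Rataj \cite{FPR}: the graph of the Clarke subdifferential of a DC function on $\R^d$ has locally finite $d$-dimensional upper Minkowski content, and hence locally finite measure $\mathcal H^d$. The second statement below is a short consequence of that theorem. The first one also needs Theorem~\ref{Thrm_Sard}.

\begin{theorem}
Consider the problem $(\mathcal P_y)$ with DC data and $1\le m\le n$.
\begin{enumerate}
\item Let $f_0(x)/|x|\to+\infty$ as $|x|\to\infty$, and replace $f_0$ by $f_0-\langle v,\cdot\rangle$. If $m=1$ or $n\le m+2$, then the $\ell_1$ penalty function is exact for a.e. $(v,y)$ with feasible $y$. In all other dimensions this fails for some problem with $C^2$ data.
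\item Let $f_0$ be coercive, and replace $F(x)$ by $F(x)-Ax$, where $A\in\R^{m\times n}$. Then the $\ell_1$ penalty function is exact for a.e. $(A,y)$ for which the problem is feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We first show that, for a.e. $v\in\R^d$, Theorem~\ref{Thrm_One} holds for $f_v=f-\langle v,\cdot\rangle$ with the exponent $1$ in place of $2/d$. Extend $f$ from $W$ to a Lipschitz DC function on $\R^d$. For $v$ in a bounded set and large $\kappa$, every local minimizer $w$ of $f_v$ on $W$ satisfies $v\in\partial_C(f+\kappa\dist(\cdot,W))(w)$. By \cite{FPR} and Eilenberg's inequality \cite[2.10.25]{Federer}, for a.e. $v$ there are only finitely many such points $w_1,\ldots,w_N$.

Let $\Omega_i(s)$ be the component of $\{f_v<s\}$ in $W$ that contains $w_i$, and put $V_i(t)=\inf\{s\mid t\in G(\Omega_i(s))\}$. The sets $G(\Omega_i(s))$ are nested intervals containing $G(w_i)$. So $V_i$ is bounded on $G(W)$ and monotone on each side of $G(w_i)$. Every component of $\{f_v<s\}$ contains some $w_i$, whence $V=\min_iV_i$. Thus $V$ has bounded variation. At each point $t$ where it is differentiable there exists $\lambda$ such that $f_v(w)\ge V(G(w))\ge V(t)-\lambda|G(w)-t|$ on $W$, as claimed.

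Now repeat the proof of Theorem~\ref{Thrm_Class} with $\alpha=1$, treating $v$ as an additional variable in Fubini's theorem. In the case $n=m+2$ the variable $w$ consists of three coordinates of $x$. So the claim applies to the corresponding three coordinates of $v$, with $u$ and the other coordinates of $v$ fixed.

For the negative statement take $n=5$, $m=2$, $b=5$, $F=T$ and $f_0(x)=\max\{0,|x|^2-5\}^3$. Each value of $T$ outside $K$ is a value of some $T_N$. So $F^{-1}(y)\subset K$ for a.e. $y\in[0,1]^2$. On $K$ every $\chi_Q$ equals $0$ or $1$ and hence has zero gradient. Thus $DF=0$ and $\nabla f_0=0$ on $K$, and for $v\ne0$ no feasible point is even a local minimizer of the $\ell_1$ penalty function. Adding variables as before gives the other dimensions.

2. The set of pairs $(A,y_J)$ for which \eqref{Regularity} fails for the mapping $F-A$ at some solution $x$ of $F(x)-Ax=y_J$ is $\sigma$-compact. We show that it is null. After relabelling and scaling one can suppose that $u_1=1$. Fix the rows $a_2,\ldots,a_m$ of $A$ and consider the DC function
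$$
  L(x,u')=f_1(x)+\sum_{j=2}^mu_j\big(f_j(x)-\langle a_j,x\rangle\big), \qquad u'=(u_2,\ldots,u_m).
$$
Its Clarke subdifferential is the product of its Clarke subdifferential in $x$ and its gradient in $u'$. So the failure of \eqref{Regularity} gives
$$
  \xi=(a_1,y_2,\ldots,y_m)\in\partial_CL(x,u'), \qquad y_1=L(x,u')-\langle\xi,(x,u')\rangle .
$$
Hence $(a_1,y_J)$ lies in a locally Lipschitz image of the graph of $\partial_CL$. By \cite{FPR} this image has $\sigma$-finite measure $\mathcal H^{n+m-1}$, so it is null in $\R^{n+m}$. By Fubini's theorem, for a.e. $(A,y_J)$ a local error bound holds at all solutions of the equalities. This gives \eqref{CalmEq} with $\alpha=1$ for every coercive DC objective function, and Step~2 of the proof of Theorem~\ref{Thrm_Class} takes care of the inequalities.
\end{proof}

\section{Conclusions}

We have shown that DC mappings between finite dimensional spaces satisfy the Morse--Sard theorem with the exponents of $C^2$ mappings. For DC problems with a coercive objective function, we have found all moduli of the constraint violation that are exact for almost every feasible right-hand side. All counterexamples are of class $C^2$, so the failure of generic exactness is not caused by nondifferentiability. Our results give no bound on the least exact penalty parameter. Estimating its distribution under random perturbations would be the next step towards numerical applications.

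\end{document}
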